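# Doubly logarithmic complexity for monotone symmetric cone linear complementarity problems with a Lipschitz error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the monotone linear complementarity problem over a symmetric cone of rank $r$. Suppose that a solution lies within a known distance $\rho$ of the starting point, and that a Lipschitz error bound with a known constant $\kappa$ holds within distance $3\rho$. We give an algorithm that comes within $\epsilon$ of the solution set after $O(r^{3/2}\log(2r\kappa))$ full Nesterov-Todd steps and at most $30r\log_2\log_2(\rho/\epsilon)$ truncated Newton steps. The steps use exact arithmetic and spectral decompositions. Strict complementarity, uniqueness and interior feasibility are not required, and the bounds do not involve the small eigenvalues of the solution. For a strongly monotone map, $\kappa$ depends only on its condition number, so the number of interior-point steps is bounded independently of the right-hand side and of $\epsilon$. As a consequence, exact threshold and rank questions for rational strongly monotone semidefinite problems are polynomial-time Turing equivalent to PosSLP. The reduction to PosSLP also covers the nearest correlation matrix problem.

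**Keywords:** Monotone linear complementarity problem, interior-point algorithms, Euclidean Jordan algebra, error bound, exact semidefinite optimization.

**MSC(2010):** Primary: 90C33; Secondary: 90C51, 90C22, 68Q25.

## 1. Introduction

Let $(V,\circ)$ be a Euclidean Jordan algebra of dimension $n$ and rank $r$, with cone of squares $\mathcal K$ and the trace inner product. For a linear map $M:V\to V$ and $q\in V$, the symmetric cone linear complementarity problem asks for $(x,s)\in\mathcal K\times\mathcal K$ with
$$s=Mx+q,\qquad x\circ s=0. \tag{SCLCP}$$
We assume that $M$ is monotone, that is, $\langle u,Mu\rangle\ge0$ for all $u$.

The complementary pairs in $\mathcal K\times\mathcal K$ are exactly the pairs $(z^+,z^-)$ of positive and negative parts of the elements $z\in V$. Solutions therefore correspond to zeros of
$$F(z)=2(I+M)^{-1}(Mz^++q-z^-). \tag{1.1}$$
Write $Z^*$ for the set of these zeros. Our results rest on the following hypothesis.

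**Assumption 1.** A point $z^0\in V$ and numbers $\rho>0$, $\kappa\ge1$ are given such that $\operatorname{dist}(z^0,Z^*)\le\rho$ and
$$\operatorname{dist}(z,Z^*)\le\kappa\|F(z)\|\qquad\text{whenever }\|z-z^0\|\le3\rho .$$

Error bounds of this kind are the usual source of linear convergence for splitting methods; see [6]. If $M$ is strongly monotone, the bound holds on all of $V$, with one $\kappa$ for all $q$.

Faybusovich [8] analyzed interior-point methods (IPMs) for SCLCP by means of Jordan algebras. From a centered feasible point, they need $O(\sqrt r\log(1/\epsilon))$ iterations. Kheirfam and Mahdavi-Amiri [10], extending the method of Roos [21], gave an infeasible IPM with full Nesterov-Todd (NT) steps and an $O(r\log(1/\epsilon))$ bound. In such bounds every further digit has the same price. For linear optimization, Tardos [24] and Vavasis and Ye [25] removed the dependence on the accuracy and on the right-hand side altogether. Over a nonpolyhedral cone the solution is usually irrational, and the natural counterpart of their theorems is a bound in which these quantities enter only through $\log\log$.

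Several results point in this direction. Semismooth Newton methods converge quadratically near suitably regular solutions [5, 9, 17, 22], and superlinear IPMs for semidefinite optimization are studied in [14]. These results are local. The constant in the semismoothness estimate is governed by the smallest nonzero eigenvalue of the solution, which can be doubly exponentially small even for well-conditioned rational data (see the proof of Theorem 4.4). Iterative refinement needs doubly logarithmically many subproblems, but does not bound their cost independently of the accuracy [27]. Renegar's general algorithm [19] is doubly logarithmic in the accuracy and exponential in the dimension. For $M=I$ the problem reduces to a polar decomposition, for which scaled iterations with doubly logarithmic behavior are known [15].

Here we prove a global bound. Under Assumption 1, distance $\epsilon$ from $Z^*$ is reached after
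$$O\big(r^{3/2}\log(2r\kappa)+r\log\log(\rho/\epsilon)\big)$$
steps, each consisting of one linear system and $O(1)$ spectral decompositions (Theorem 3.7). The reason is that a truncated Newton step can fail only when the current accuracy is comparable, on a logarithmic scale, to an eigenvalue of the solution. There are at most $r$ such scales, and a restarted full NT-step IPM crosses each of them in $O(\sqrt r\log(2r\kappa))$ iterations. The idea of crossing boundedly many critical scales by short steps is due to Vavasis and Ye [25].

The bound has a consequence for exact computation. PosSLP is the problem of deciding whether a division-free straight-line program outputs a positive integer [1]. Exact semidefinite feasibility is at least as hard as PosSLP [23] and lies in the counting hierarchy [12]. It is polynomial when the matrix order or the number of variables is fixed [16]. We show that exact threshold and rank questions for rational strongly monotone semidefinite problems, of unrestricted order, are equivalent to PosSLP (Theorem 4.4). We know of no earlier result of this kind. We do not obtain a doubly logarithmic bound without an error bound, so general semidefinite feasibility is not settled here.

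Section 2 collects the algebraic tools and the properties of the full NT-step. Section 3 presents and analyzes the algorithm. Section 4 treats strongly monotone problems and their exact solution, and shows that the order $\log\log(1/\epsilon)$ cannot be improved.

## 2. Preliminaries

### 2.1. Euclidean Jordan algebra

The facts below are in [7, Chapters III and IV]. We write $e$ for the identity, $\langle x,y\rangle=Tr(x\circ y)$, $\|x\|=\langle x,x\rangle^{1/2}$, $L(x)y=x\circ y$ and $P(x)=2L(x)^2-L(x^2)$. One has $\|x^2\|\le\|x\|^2$, and $\|x\|\le Tr(x)$ for $x\in\mathcal K$.

Every $z$ has a spectral decomposition $z=\sum_{i=1}^r\lambda_ic_i$. The elements $z^+$, $z^-$ and $|z|=z^++z^-$ are obtained by replacing $\lambda_i$ with $\max(\lambda_i,0)$, $\max(-\lambda_i,0)$ and $|\lambda_i|$. The Jordan frame determines an orthogonal Peirce decomposition $V=\bigoplus_{i\le j}V_{ij}$, and $L(z)$ acts on $V_{ij}$ as the scalar $(\lambda_i+\lambda_j)/2$.

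For an idempotent $c$, let $V_1,V_{1/2},V_0$ be the eigenspaces of $L(c)$, and write $w=w_1+w_{1/2}+w_0$ accordingly. Then $P(c)$ is the orthogonal projection onto $V_1$, it maps $\mathcal K$ into $\mathcal K$, and
$$\langle c,w^2\rangle=\langle w,L(c)w\rangle=\|w_1\|^2+\tfrac12\|w_{1/2}\|^2. \tag{2.1}$$
If $z'=\sum_j\lambda'_jc'_j$, the matrix $p_{ij}=\langle c_i,c_j'\rangle$ is doubly stochastic. Hence
$$\|z-z'\|^2=\sum_{i,j}p_{ij}(\lambda_i-\lambda_j')^2. \tag{2.2}$$

**Lemma 2.1.** *(i) For $z,w\in V$, one has $\||z|-|w|\|\le\|z-w\|$ and $\|z^+-w^+\|^2+\|z^--w^-\|^2\le\|z-w\|^2$.*

*(ii) For $x,s\in\mathcal K$, one has $\|x+s-|x-s|\|\le2\langle x,s\rangle^{1/2}$.*

*Proof.* Both parts of (i) follow from $\langle z^+-w^+,z^--w^-\rangle=-\langle z^+,w^-\rangle-\langle w^+,z^-\rangle\le0$. For (ii), put $w=x-s$ and $a=x-w^+=s-w^-$. Then $x+s-|w|=2a$, and $\|a\|^2=\langle x-w^+,s-w^-\rangle\le\langle x,s\rangle$. $\square$

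### 2.2. An equation for the problem

We allow the constraint $s=Mx+q$ to be replaced by any $n$-dimensional affine subspace $\mathcal A\subset V\times V$ whose directions $(u,v)$ satisfy $\langle u,v\rangle\ge0$. This includes the optimality conditions of primal-dual symmetric cone optimization. Such directions satisfy $\|u-v\|\le\|u+v\|$, so $\mathcal A$ is given by an equation
$$x-s=T(x+s)+b,\qquad\|T\|\le1. \tag{2.3}$$
The solutions are the pairs $(z^+,z^-)$ for which
$$F(z):=z-T|z|-b \tag{2.4}$$
vanishes. For SCLCP we have $T=(I-M)(I+M)^{-1}$ and $b=-2(I+M)^{-1}q$, and (2.4) agrees with (1.1). By Lemma 2.1, $F$ is monotone and $2$-Lipschitz. From now on, Assumption 1 refers to (2.4).

### 2.3. The full NT-step

For a strictly feasible pair $(x,s)$ of a monotone SCLCP and $\mu>0$, let $w$ be the scaling point, defined by $x=P(w)s$. Put $v=P(w)^{-1/2}x/\sqrt\mu$, so that $\|v\|^2=\langle x,s\rangle/\mu$, and let $\delta(x,s;\mu)=\frac12\|v-v^{-1}\|$. The full NT-step adds to $(x,s)$ the solution of
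$$\Delta s=M\Delta x,\qquad\Delta x+P(w)\Delta s=\mu s^{-1}-x.$$

**Lemma 2.2.** (Lemma 2.14 and Corollary 2.16 in [10]) *If $\delta:=\delta(x,s;\mu)\le1/\sqrt2$, the full NT-step gives a strictly feasible pair with proximity at most $\delta^2$ and gap at most $\mu(r+\delta^2)$.*

The usual short-step bound follows.

**Lemma 2.3.** *Let $r\ge2$ and $\theta=1/(3\sqrt r)$. Start from a strictly feasible pair with $x\circ s=\mu^0e$, and alternate the update $\mu:=(1-\theta)\mu$ with one full NT-step. After $k$ rounds, the pair is strictly feasible and its gap is at most $(r+1)(1-\theta)^k\mu^0$.*

*Proof.* Suppose that $\delta\le\frac14$ and $\|v\|^2\le r+1$, as is the case initially. After the update, twice the proximity equals
$$\Big\|\sqrt{1-\theta}\,(v-v^{-1})+\frac{\theta v}{\sqrt{1-\theta}}\Big\|\le\frac12+\frac{\theta\sqrt{r+1}}{\sqrt{1-\theta}}\le1 .$$
Lemma 2.2 then restores both inequalities. $\square$

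## 3. The doubly logarithmic algorithm

### 3.1. The perturbed problem

We first need an IPM whose cost depends on the distance from a given point to a solution, and not on the size of that solution. We perturb the linear equation by a multiple $\nu$ of the initial residual, as in [10, 21]. We then treat $\nu$ as an artificial variable, following Kojima, Mizuno and Yoshise [11].

**Lemma 3.1.** *Let $\|T\|<1$, let a zero $z^*$ of $F$ lie within distance $R$ of $z$, and let $0<\xi\le R$. Then $O(\sqrt r\log(2rR/\xi))$ full NT-steps on $V\times\mathbb R$ produce $w$ with $\|F(w)\|\le\xi$.*

*Proof.* Put
$$\mu^0=16rR^2,\quad p=(z^2+4\mu^0e)^{1/2},\quad x^0=\tfrac12(p+z),\quad s^0=\tfrac12(p-z),\quad f=z-Tp-b.$$
Then $x^0,s^0\in\operatorname{int}\mathcal K$ and $x^0\circ s^0=\mu^0e$. Moreover,
$$\|f\|\le\|F(z)\|+\|p-|z|\|\le2R+2\sqrt{r\mu^0}\le10rR .$$

Consider the complementarity problem for $(x,\nu),(s,\omega)\in\mathcal K\times\mathbb R_+$ with the constraints
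$$x-s=T(x+s)+b+\nu f,\qquad\omega=\mu^0+\tfrac12\langle f,x-s-z\rangle. \tag{3.1}$$
Since $I+T$ is invertible, (3.1) expresses $(s,\omega)$ as an affine function of $(x,\nu)$. A direction $(u,\dot\nu;v,\dot\omega)$ of (3.1) satisfies $\|u-v-\dot\nu f\|\le\|u+v\|$. Squaring gives $4\langle u,v\rangle+4\dot\nu\dot\omega\ge\dot\nu^2\|f\|^2\ge0$. Thus (3.1) is a monotone SCLCP of rank $r+1$, and $(x^0,1;s^0,\mu^0)$ is its $\mu^0$-center.

The point $((z^*)^+,0;(z^*)^-,\omega^*)$ solves this problem, where
$$\omega^*=\mu^0+\tfrac12\langle f,z^*-z\rangle\ge11rR^2 .$$
Let $(x,\nu;s,\omega)$ be feasible, with gap $g=\langle x,s\rangle+\nu\omega$. Monotonicity between these two points gives $\nu\omega^*\le g$, and hence $\nu\|f\|\le g/R$. For $w=x-s$, Lemma 2.1(ii) yields
$$\|F(w)\|=\|T(x+s-|w|)+\nu f\|\le2\sqrt g+g/R .$$
This is at most $\xi$ once $g\le\xi^2/9$. Lemma 2.3 gives the number of steps. $\square$

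A proximal term [20] keeps the result close to $z$.

**Lemma 3.2.** *Let $\|T\|\le1$, $\operatorname{dist}(z,Z^*)\le R$ and $0<\sigma\le R$. Then $O(\sqrt r\log(2rR/\sigma))$ full NT-steps produce a point $w=:\operatorname{Restart}(z,R,\sigma)$ with*
$$\|F(w)\|\le\sigma,\qquad\|w-z\|\le2R .$$

*Proof.* Put $t=\sigma/(3R)$ and $F_t(w)=(F(w)+t(w-z))/(1+t)$. This map has the form (2.4) with $T/(1+t)$ in place of $T$. By the contraction principle, it has a unique zero $w_t$. For $z^*\in Z^*$,
$$0\le\langle F(w_t),w_t-z^*\rangle=t\langle z-w_t,w_t-z^*\rangle ,$$
so $\|w_t-z\|\le R$.

Lemma 3.1, with $\xi=tR/(1+t)$, gives $w$ with $\|F(w)+t(w-z)\|\le tR$. The map $w\mapsto F(w)+t(w-z)$ is strongly monotone with modulus $t$, so $\|w-w_t\|\le R$. Hence $\|w-z\|\le2R$ and $\|F(w)\|\le3tR=\sigma$. $\square$

### 3.2. The truncated Newton step and the algorithm

The Newton step has three arguments: a point $z=\sum\lambda_ic_i$, a bound $\sigma$ on its residual, and a number $\Gamma>1$ that specifies the attempted gain. Put
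$$\gamma=\Gamma^9\sigma,\qquad c=\sum_{|\lambda_i|\le\gamma}c_i,\qquad y=\sum_{|\lambda_i|>\gamma}\lambda_ic_i .$$
Let $\bar\lambda_i$ be the eigenvalues of $y$ in this frame. Let $J$ be the linear map that acts on $V_{ij}$ as the scalar
$$\frac{\bar\lambda_i+\bar\lambda_j}{|\bar\lambda_i|+|\bar\lambda_j|},$$
and as $0$ when $\bar\lambda_i=\bar\lambda_j=0$. Our linear model of $F$ is $G(w)=w-TJw-b$. The *Newton point* is
$$w=\arg\min\big\{\|G(w)\|^2+\Gamma^{-6}\|w-y\|^2:\ P(c)w=0\big\}, \tag{3.2}$$
which is found by solving one linear system. It is *accepted* if
$$\|F(w)\|\le\sigma/\Gamma^2\qquad\text{and}\qquad\|w-z\|\le\Gamma\sigma. \tag{3.3}$$
This step combines the Levenberg-Marquardt regularization used under error bounds in [26] with a truncation of small eigenvalues like that in [9].

The algorithm works with the numbers $\Gamma_i=(80r\kappa)^{2^i}$, $i\ge0$. We call $i$ the *level*.

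```
Algorithm 1: Restarted full NT-step algorithm with Newton acceleration.
Input: z⁰, ρ, κ as in Assumption 1; accuracy parameter ε > 0.
begin
  σ := ρ/(2Γ₀);  z := Restart(z⁰, ρ, σ);  i := 0;
  while κσ > ε
    compute the Newton point w for (z, σ, Γᵢ);
    if w is accepted
      z := w;  σ := σ/Γᵢ²;  i := i + 1;
    else if i > 0
      i := i − 1;
    else
      z := Restart(z, κσ, σ/Γ₀²);  σ := σ/Γ₀²;  i := 1;
    end if
  end while
end.
```

### 3.3. Analysis of the Newton step

The next lemma is a quantitative form of the semismoothness of $|\cdot|$, which is due to Sun and Sun [22]. Peirce components refer to the idempotent $c$ of Subsection 3.2.

**Lemma 3.3.** *If $w\in V$ and $d:=\|w-y\|\le\gamma$, then*
$$\||w|-Jw\|\le\|P(c)w\|+4d\sqrt{d/\gamma}.$$

*Proof.* Put $E=|w|-Jw$. On each $V_{ij}$ one checks that $L(|y|)J=L(y)$. Since $|w|^2=w^2$ and $|y|^2=y^2$,
$$|y|\circ E=|y|\circ|w|-y\circ w=\tfrac12\big((w-y)^2-(|w|-|y|)^2\big).$$
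By Lemma 2.1, the right-hand side has norm at most $d^2$. The map $L(|y|)$ vanishes on $V_1$, and its eigenvalues on $V_1^\perp$ exceed $\gamma/2$. Therefore
$$\|E-E_1\|\le2d^2/\gamma. \tag{3.4}$$

It remains to bound $E_1=|w|_1$. The map $J$ is an isometry of $V_{1/2}$, so (3.4) gives $\||w|_{1/2}\|\ge\|w_{1/2}\|-2d^2/\gamma$. Also $\|w_{1/2}\|\le d$, because $y_{1/2}=0$. Applying (2.1) to $w$ and to $|w|$, we obtain
$$\||w|_1\|^2=\|w_1\|^2+\tfrac12\big(\|w_{1/2}\|^2-\||w|_{1/2}\|^2\big)\le\|w_1\|^2+2d^3/\gamma .$$
Hence $\|E\|\le\|w_1\|+\sqrt2\,d\sqrt{d/\gamma}+2d^2/\gamma$. The claim follows since $d\le\gamma$. $\square$

**Lemma 3.4.** *Let $\Gamma\ge80r$. Suppose that some $z^*\in Z^*$ satisfies $\|z-z^*\|\le\Gamma\sigma/20$ and has no eigenvalue whose absolute value lies in the open interval $(\Gamma^{-4}\sigma,\,2\Gamma^9\sigma)$. Then the Newton point for $(z,\sigma,\Gamma)$ is accepted.*

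*Proof.* Put $\eta=\Gamma^{-4}\sigma$ and write $z^*=\sum\lambda_j^*c_j^*$. For each $j$, either $|\lambda_j^*|\le\eta$ or $|\lambda_j^*|\ge2\gamma$. Note that $\sqrt r\,\eta\le\frac12\Gamma^{-3}\sigma$.

We first show that $y$ is close to $z^*$. If $|\lambda_i|\le\gamma$, then $|\lambda_i|\le|\lambda_i-\lambda_j^*|+\eta$ for every $j$. By (2.2) and Minkowski's inequality with the weights $p_{ij}$,
$$\|z-y\|\le\|z-z^*\|+\sqrt r\,\eta\le\Gamma\sigma/20+\sigma. \tag{3.5}$$
Thus $d:=\|z^*-y\|\le\Gamma\sigma/8$.

Next we bound $P(c)z^*$. We have $\|P(c)c_j^*\|\le Tr(P(c)c_j^*)=\langle c,c_j^*\rangle$. Since $y\in V_0$, (2.1) gives $\langle c,(z^*)^2\rangle\le d^2$. Separating the small and the large eigenvalues of $z^*$, we get
$$\|P(c)z^*\|\le\sqrt r\,\eta+\sum_{|\lambda_j^*|\ge2\gamma}|\lambda_j^*|\langle c,c_j^*\rangle\le\sqrt r\,\eta+\frac{d^2}{2\gamma}\le\Gamma^{-3}\sigma. \tag{3.6}$$

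For every $u$ with $\|u-y\|\le\Gamma\sigma/4$, Lemma 3.3 gives
$$\|F(u)-G(u)\|\le\|P(c)u\|+\tfrac12\Gamma^{-3}\sigma. \tag{3.7}$$
Let $\hat w=z^*-P(c)z^*$. Then $P(c)\hat w=0$ and $\|\hat w-y\|\le d$. Since $JP(c)=0$, we have $G(\hat w)=G(z^*)-P(c)z^*$. Now (3.6), (3.7) and $F(z^*)=0$ give $\|G(\hat w)\|\le\frac52\Gamma^{-3}\sigma$. The square root of the minimum in (3.2) is therefore at most
$$\tfrac52\Gamma^{-3}\sigma+\tfrac18\Gamma^{-2}\sigma\le\tfrac14\Gamma^{-2}\sigma .$$
So the Newton point satisfies $\|G(w)\|\le\frac14\Gamma^{-2}\sigma$ and $\|w-y\|\le\Gamma\sigma/4$. The first inequality in (3.3) follows from (3.7), and the second from (3.5). $\square$

Lemma 3.4 does not use the error bound. That bound is needed to keep a single solution close to all the iterates.

### 3.4. An upper bound for the distance to the limit

For the analysis, we ignore the stopping test and let Algorithm 1 run forever. A pass through the loop that updates $z$ and $\sigma$ is called a *move*. A pass whose Newton point is not accepted is called a *rejection*. Thus a rejection at level $0$ is also a move, and a rejection at a positive level lowers the level by one.

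**Lemma 3.5.** *Under Assumption 1, the run is well defined, and $\|F(z)\|\le\sigma$ and $\|z-z^0\|\le3\rho$ hold throughout. The iterates converge to some $z^*\in Z^*$. At every rejection at level $i$,*
$$\|z-z^*\|\le\Gamma_i\sigma/20 .$$

*Proof.* Number the moves $k=0,1,\dots$. Let $\sigma_k$ be the value of $\sigma$ before move $k$, and let $i_k$ be its level. Then $\sigma_{k+1}=\sigma_k/\Gamma_{i_k}^2$ and $i_{k+1}\le i_k+1$.

As long as $\|F(z)\|\le\sigma$ and $\|z-z^0\|\le3\rho$, Assumption 1 gives $\operatorname{dist}(z,Z^*)\le\kappa\sigma$. Lemma 3.2 then applies to a restart, which has length at most $2\kappa\sigma\le\Gamma_0\sigma$. Together with (3.3), this shows that move $k$ preserves $\|F(z)\|\le\sigma$ and has length at most $\Gamma_{i_k}\sigma_k$. In particular, move $k+1$ has length at most $\Gamma_{i_k}^2\sigma_{k+1}=\sigma_k$. Consequently,
$$\text{the moves after move }k\text{ have total length at most }2\sigma_k. \tag{3.8}$$

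The initial restart ends within $2\rho$ of $z^0$. Since $i_0=0$, all the moves together have length at most $(\Gamma_0+2)\sigma_0\le\rho$. By induction, the iterates never leave the ball of radius $3\rho$. There are infinitely many moves, so $\sigma\to0$ and the iterates converge to a zero $z^*$ of $F$.

After a rejection at level $i\ge1$, the next move starts from the same $z$ and $\sigma$, at a level below $i$. By (3.8),
$$\|z-z^*\|\le(\sqrt{\Gamma_i}+2)\sigma\le\Gamma_i\sigma/20 .$$
At level $0$ the move is a restart, and $\|z-z^*\|\le(2\kappa+2)\sigma\le\Gamma_0\sigma/20$. $\square$

### 3.5. Complexity

We measure progress by $\tau=\log_{\Gamma_0}(\sigma_0/\sigma)$. A move at level $i$ increases $\tau$ by $2^{i+1}$.

**Lemma 3.6.** *Under Assumption 1, there are at most $14r$ rejections at each level.*

*Proof.* Let $z^*$ be the limit in Lemma 3.5. By Lemmas 3.4 and 3.5, at a rejection at level $i$ some eigenvalue $\lambda$ of $z^*$ satisfies
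$$\Gamma_i^{-4}\sigma<|\lambda|<\Gamma_i^{10}\sigma .$$
For fixed $\lambda$, this confines $\tau$ to an open interval of length $14\cdot2^i$.

If $i\ge1$, a move at level $i-1$ must occur between two rejections at level $i$. If $i=0$, the rejection is itself a move. In both cases, the values of $\tau$ at two rejections at level $i$ differ by at least $2^i$. Each of the $r$ eigenvalues therefore accounts for at most $14$ rejections. $\square$

We can now prove the main result.

**Theorem 3.7.** *Let the monotone problem (2.3) satisfy Assumption 1, and let $0<\epsilon\le\rho/4$. Algorithm 1 returns $z$ such that the complementary pair $(z^+,z^-)$ is within distance $\epsilon$ of a solution. It computes at most*
$$30\,r\log_2\log_2\frac\rho\epsilon$$
*Newton points and makes at most $14r+1$ restarts. The total number of full NT-steps is*
$$O\Big(\sqrt r\,\min\Big\{r\log(2r\kappa),\ \log\frac{2r\kappa\rho}{\epsilon}\Big\}\Big).$$

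*Proof.* At termination, $\operatorname{dist}(z,Z^*)\le\kappa\sigma\le\epsilon$. Lemma 2.1(i) transfers this bound to the pair $(z^+,z^-)$.

A pass is executed only if $\tau<\log_{\Gamma_0}(\rho/\epsilon)$. A level $i\ge1$ is first reached by a move at level $i-1$, after which $\tau\ge2^i$. Hence all passes have level at most $I=\lfloor\log_2\log_2(\rho/\epsilon)\rfloor\ge1$.

By Lemma 3.6, at most $14rI$ passes lower the level. Every other pass raises it by one, and the final level is at most $I+1$. The number of passes is therefore at most $28rI+I+1\le30rI$.

The restarts inside the loop are the rejections at level $0$. There are at most $14r$ of them. There are also at most $1+\frac12\log_{\Gamma_0}(\rho/\epsilon)$ of them, since each increases $\tau$ by $2$. By Lemma 3.2, every restart, including the initial one, takes $O(\sqrt r\log\Gamma_0)$ full NT-steps. $\square$

## 4. Strongly monotone problems

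### 4.1. Value for $\kappa$

In this section $M$ is strongly monotone. After multiplying $M$ and $q$ by a positive constant, we may assume that
$$\|M\|\le1,\qquad\langle u,Mu\rangle\ge m\|u\|^2\quad(u\in V),\qquad0<m\le1. \tag{4.1}$$
We also allow certain equality constraints. For a Jordan subalgebra $U\subseteq V$, consider
$$x,s\in\mathcal K,\qquad x\circ s=0,\qquad x-e\in U^\perp,\qquad s-Mx-q\in U. \tag{4.2}$$
The linear constraints define a subspace $\mathcal A$ as in Subsection 2.2. The case $U=\{0\}$ is SCLCP. For self-adjoint $M$, (4.2) expresses optimality in a strongly convex quadratic program over $\{x\in\mathcal K:x-e\in U^\perp\}$.

For example, $U=\mathbb Re$ fixes the trace. For symmetric matrices, taking $U$ to be the diagonal matrices and $M=I$ gives the nearest correlation matrix problem. Its local regularity was established in [17].

**Lemma 4.1.** *Under (4.1), problem (4.2) has a unique solution. Assumption 1 holds with $z^0=0$ and the following constants.*

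*(i) If $U=\{0\}$ and $q\neq0$, one may take $\kappa=4/m$ and $\rho=8\|q\|/m$.*

*(ii) For any $U$, one may take any $\rho\ge3(\sqrt r+\|q\|)^2/m$, and $\kappa=16\rho/m$.*

*Proof.* The strongly monotone variational inequality for $Mx+q$ over $\{x\in\mathcal K:x-e\in U^\perp\}$ has a solution $x^*$. Since $e\in\operatorname{int}\mathcal K$ is feasible, a multiplier $s^*$ exists. Put $z^*=x^*-s^*$ and $Q=\sqrt r+\|q\|$. Expanding $\langle x^*-e,s^*\rangle=-Tr(s^*)$ gives
$$m\|x^*-e\|^2+Tr(s^*)\le Q\|x^*-e\|.$$
Hence every solution satisfies $\|z^*\|\le\sqrt r+Q/m+Q^2/m\le3Q^2/m$.

For $z\in V$, put $x=z^+$, $s=z^-$, $f=F(z)$ and $D=\|z-z^*\|$. The pair $(x-f/2,s+f/2)$ lies in $\mathcal A$. Therefore
$$u:=x-x^*-f/2\in U^\perp,\qquad v:=s-s^*+f/2=Mu+a,\quad a\in U.$$
We have $\langle u,v\rangle\ge m\|u\|^2$. On the other hand, $\langle u,v\rangle\le-\langle x^*,s\rangle+\frac12\langle f,z-z^*\rangle$, and $z-z^*=u-v+f$. With $\beta=\frac12\|f\|D$, it follows that
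$$m\|u\|^2+\langle x^*,s\rangle\le\beta,\qquad D\le2\|u\|+\|a\|+\|f\|. \tag{4.3}$$

In case (i), $a=0$, so
$$D\le\sqrt{2\|f\|D/m}+\|f\|\le D/2+(1+1/m)\|f\|.$$
Thus $D\le4\|f\|/m$ for every $z$. Taking $z=0$ gives $\|z^*\|\le8\|q\|/m$.

In case (ii), let $\|z\|\le3\rho$, and consider the seminorm $|h|_*=\langle x^*,h^2\rangle^{1/2}\le\sqrt\rho\,\|h\|$. We have $|s^*|_*=0$ and $|s|_*^2\le3\rho\langle x^*,s\rangle\le3\rho\beta$. Since $a^2\in U$, we also have $|a|_*^2=\langle e,a^2\rangle=\|a\|^2$. From $a=s-s^*+f/2-Mu$ we obtain
$$\|a\|\le\sqrt{3\rho\beta}+\sqrt\rho\,(\|f\|/2+\|u\|).$$
Substituting into (4.3) and using $\rho\ge1\ge m$ gives
$$D\le5\sqrt{\rho\beta/m}+\tfrac32\rho\|f\|\le D/2+\tfrac{25}{4}\rho\|f\|/m+\tfrac32\rho\|f\|.$$
Hence $D\le16\rho\|f\|/m$. Taking $f=0$ proves uniqueness. $\square$

**Corollary 4.2.** *Under (4.1), for $0<\epsilon\le2\|q\|/m$, Algorithm 1 solves SCLCP to distance $\epsilon$ with $O(r^{3/2}\log(2r/m))$ full NT-steps and at most $30r\log_2\log_2(8\|q\|/(m\epsilon))$ Newton steps. The first bound is independent of $q$ and $\epsilon$.*

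### 4.2. Exact solution

By [1], polynomial time with a PosSLP oracle, written $\mathrm P^{\mathrm{PosSLP}}$, can simulate polynomially many arithmetic operations and sign tests on rational input. We need to allow one more operation. A *root step* returns the $k$th largest root of a monic polynomial whose roots are real and simple.

We use the following properties of the absolute logarithmic Weil height $h$ [4, Chapter 1]. The sum, difference, product or quotient of $a$ and $a'$ has height at most $h(a)+h(a')+\log2$. A root of a monic polynomial has height at most $\log 2$ plus the sum of the heights of the coefficients. A nonzero algebraic number $a$ of degree $D$ satisfies $|\log|a||\le Dh(a)$.

**Lemma 4.3.** *A program that performs polynomially many arithmetic operations, sign tests and root steps on rational input can be simulated in $\mathrm P^{\mathrm{PosSLP}}$, in the sense that the outcomes of all its sign tests can be determined.*

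*Proof.* Let $N\ge2$ bound the input size, the number of steps and the degrees of the polynomials. All computed numbers have degree at most $N^N$ and height at most $N(N+1)^N$. Thus all nonzero ones have absolute value in $[1/B,B]$, where $B=2^{2^p}\ge32$ and $p$ is polynomial in $N$.

We rerun the program on rational approximations. Suppose that all errors so far are at most $\varepsilon\le1/(2B)$. An arithmetic operation then has error at most $B^4\varepsilon$.

In a root step, the zeros of the perturbed polynomial can be matched with the exact roots within $32B\varepsilon^{1/N}$, by the bound in [3]. Renegar's algorithm [18] approximates all these zeros within $\varepsilon_0$, using a number of arithmetic operations and comparisons polynomial in $N$ and $\log\log(B/\varepsilon_0)$. We take the $k$th largest real part. If $\varepsilon_0\le\varepsilon$, its error is at most $B^4\varepsilon^{1/N}$.

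After $j$ steps, the errors are therefore at most $B^8\varepsilon_0^{1/N^j}$. Polynomially many squarings produce $\varepsilon_0\le B^{-10N^N}$, and then all errors stay below $B^{-2}$. Each sign test is decided by comparison with $\pm1/(2B)$. The new program has polynomially many arithmetic operations and comparisons, so [1] applies. $\square$

**Theorem 4.4.** *Let $V$ be the algebra of real symmetric $r\times r$ matrices, with $r$ part of the input. Let rational data be given: a strongly monotone $M$, a matrix $q$, a basis of a subalgebra $U$, and a polynomial $\phi$ of degree at most two. Let $(x^*,s^*)$ solve (4.2). Then the sign of $\phi(x^*)$ and the rank of $x^*$ can be computed in $\mathrm P^{\mathrm{PosSLP}}$.*

*Each of these two problems is PosSLP-hard, already for $U=\{0\}$, linear $\phi$ and $\|M-I\|\le\frac12$.*

*Proof.* We begin with the upper bound. Let $\ell$ be the input size. After scaling, (4.1) holds with $m\ge2^{-\mathrm{poly}(\ell)}$. By Lemma 4.1, we may take $\log\rho$ and $\log\kappa$ polynomial in $\ell$.

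Let $a$ be $\phi(x^*)$ or the $k$th largest eigenvalue of $x^*$. Then $\{a\}$ is defined by an existential formula of polynomial size and bounded degree. By quantifier elimination [2, Theorem 14.16], $a$ is a root of a nonzero integer polynomial whose degree and coefficient bit size are at most $2^{\mathrm{poly}(\ell)}$. Hence $a=0$ or $|a|\ge2^{-2^{\mathrm{poly}(\ell)}}$.

The eigenvalues are $1$-Lipschitz functions of $x$, and $\phi$ is $2^{\mathrm{poly}(\ell)}$-Lipschitz near $x^*$. The sign of $a$ is therefore determined by an approximation of $x^*$ to an accuracy $\epsilon$ with $\log\log(1/\epsilon)=\mathrm{poly}(\ell)$. By Theorem 3.7, Algorithm 1 finds one in polynomially many steps.

Each step requires only the operations of Lemma 4.3. Indeed, Gaussian elimination gives the minimal polynomial of a symmetric matrix. Root steps give its distinct eigenvalues, and Lagrange interpolation gives the spectral projectors. The maps $J$ and $P(c)$ and the matrix square roots are formed from these projectors and from scalar square roots. This proves the upper bound.

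For hardness, we reduce multiplication to squaring, as in [23], and approximate squaring at tiny arguments, as in [13]. Given a straight-line program with output $v$, append gates to compute the odd integer $2v-1$. Let $N$ be the number of gates, and let $g^j$ list the constant $1$ and the first $j$ gate values. Every entry of $g^{j+1}$ has the form $a\cdot a'$, $(a\pm a')\cdot1$ or $a\cdot1$, with $a,a'$ entries of $g^j$. It thus equals
$$\tfrac14\big(l(g^j)^2-l'(g^j)^2\big),$$
where $l,l'$ are integer linear forms whose coefficients have absolute sum at most $3$.

Put $\psi(t)=2\sqrt{1+t^2}-2$, so that $t^2-t^4/4\le\psi(t)\le t^2$. Let $\beta>0$ be the result of applying $\psi$ to $\frac12$ exactly $2N+3$ times. With $H=2^{2^{N+1}}$, we have $\beta\le H^{-(N+3)}$ and $\|g^j\|_\infty\le H-1$. Let $y^0=(\beta)$, and define the entries of $y^{j+1}$ by
$$\tfrac14\big(\psi(l(y^j))-\psi(l'(y^j))\big).$$
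As long as $e_j:=\|\beta^{-2^j}y^j-g^j\|_\infty\le1$, we have
$$e_{j+1}\le\tfrac12\big(\tfrac14\beta^2(3H)^4+18He_j\big)\le\beta^2H^5+H^2e_j .$$
By induction, $e_j\le\beta^2H^{2j+5}<1$ for $j\le N$. The last entry of $y^N$ therefore has the sign of $2v-1$.

This computation evaluates $\sqrt{1+t_k^2}$ for $k=1,\dots,p$, where $p=O(N^2)$. Each $t_k$, and also the output $t_{p+1}$, is an affine function of earlier evaluations with bounded rational coefficients. Put
$$Y_k=\begin{pmatrix}1&t_k\\t_k&-1\end{pmatrix}\ \ (k\le p),\qquad Y_{p+1}=(t_{p+1}),\qquad z^*=\operatorname{Diag}\big(\alpha Y_1,\dots,\alpha^{p+1}Y_{p+1}\big),$$
with a rational $\alpha\in(0,1)$.

For $k\le p$, we have $Tr(Y_k^+)=\sqrt{1+t_k^2}$. Hence $z^*=C(z^*)^+-q$ for a rational matrix $q$ and a rational linear map $C$, which feeds traces of diagonal blocks into later blocks. The coefficients of $C$ are $O(\alpha)$, so a suitable $\alpha=1/\mathrm{poly}(N)$ gives $\|C\|\le\frac12$. Then $((z^*)^+,(z^*)^-)$ is the solution of SCLCP with $M=I-C$.

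The last diagonal entry of $x^*=(z^*)^+$ is positive exactly when $v>0$. The rank of $x^*$ is $p+1$ if $v>0$, and $p$ otherwise. Note also that $z^*$ has the nonzero eigenvalue $\alpha^{p+1}t_{p+1}$, of absolute value at most $2^{-2^N}$. $\square$

### 4.3. A lower bound

For fixed $r$ and $\kappa$, the dependence on $\epsilon$ in Theorem 3.7 has the right order. A lower bound of this order for approximating polynomial roots by rational operations is due to Renegar [18]. The following version also allows square roots, and hence spectral decompositions in rank two.

**Proposition 4.5.** *There is a rational strongly monotone SCLCP over $2\times2$ symmetric matrices with the following property. Any computation that starts from its data, uses arithmetic operations, sign tests and square roots, and approximates $x^*$ within $\epsilon$, has $\Omega(\log\log(1/\epsilon))$ steps.*

*Proof.* Let
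$$Mu=\begin{pmatrix}u_{11}+2u_{12}-u_{22}&u_{12}\\u_{12}&u_{22}\end{pmatrix},\qquad q=-\begin{pmatrix}1&2\\2&1\end{pmatrix}.$$
Then $\langle u,Mu\rangle=2(u_{12}+\frac12u_{11})^2+(u_{22}-\frac12u_{11})^2+\frac14u_{11}^2$, so $M$ is strongly monotone. With $t=\sqrt[3]2$, the solution is
$$x^*=\begin{pmatrix}1&t\\t&t^2\end{pmatrix},\qquad s^*=(t^2-1)\begin{pmatrix}t^2&-t\\-t&1\end{pmatrix}.$$
A number $a$ computed in $N$ steps has height at most $3^N\log2$. Its degree is a power of two not exceeding $2^N$, so $a\ne t$. The difference $a-t$ has degree at most $3\cdot2^N$ and height at most $3^{N+1}\log2$. Therefore $|a-t|\ge2^{-9\cdot6^N}$. $\square$
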